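\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Recovery Guarantees for Compressible Signals with Adversarial Noise beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We recover a signal of length $n$ that is compressible in a fixed unitary basis with entries $O(n^{-1/2})$ after an adversary has changed $t$ of its entries. The guarantee of Dhaliwal and Hambrook \cite{DH} for Iterative Hard Thresholding (IHT) allows $m$ large coefficients when $mt=O(n)$, and this order cannot be improved if every support must be handled. We show that setting aside a fraction $n^{-2}$ of the supports extends the range of polynomial-time recovery to
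\[
mt\lesssim n^{3/2}/\log n,\qquad t\lesssim n/\log^2 n,\qquad m\le(1/2-\gamma)n,
\]
for any fixed $\gamma>0$. The values of the coefficients, and the locations and values of the noise, remain arbitrary. The algorithm is one semidefinite program. The fraction $1/2$ is optimal, and the constant in its error bound is asymptotically optimal. The same program covers all supports in a range containing that of \cite{DH}. We also prove that neither IHT nor Basis Pursuit (BP), with any weighting of signal and noise, attains the new range.

\section{Introduction}
A compressible signal carries redundancy, and that redundancy can be used to undo corruption. How many entries can an adversary overwrite before an efficient algorithm is unable to restore the signal? The question arises in the defense of classifiers against $\ell_0$-norm attacks, which change a few pixels by arbitrary amounts. Bafna, Murtagh and Vyas \cite{BMV} proposed to restore the input before classifying it, and Dhaliwal and Hambrook \cite{DH} gave explicit guarantees for this defense.

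Both papers need the product of the two sparsity levels to be $O(n)$. When the levels are equal, each is limited to $O(\sqrt n)$, a restriction known as the square-root bottleneck. Its cause is the Dirac comb \cite{DS}. Let $F$ be the unitary Discrete Fourier Transform (DFT) matrix, let $t$ divide $n$, and let $e$ be the indicator vector of the subgroup of $\mathbb{Z}_n$ of order $t$. Then $F^*e$ has $n/t$ non-zero entries, each equal to $t/\sqrt n$. The observation $e$ may therefore be either pure noise or a clean signal with $n/t$ coefficients. For worst-case supports, only constant factors remain to be gained.

However, the adversary chooses only the noise, and the example also requires the signal to have a very special support. In this paper we leave the adversary unrestricted and ask for recovery on almost every support. Our contributions are the following.
\begin{enumerate}
\item For every bounded unitary matrix and almost every support, we raise the admissible product of the sparsity levels from order $n$ to order $n^{3/2}/\log n$, in polynomial time.
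\item For arbitrary supports, we show that the same algorithm improves both the hypothesis and the error constant of the main theorem of \cite{DH}.
\item We prove that our limit on the density of the support is optimal, that our error constant is asymptotically optimal, and that IHT and BP fail well inside our range.
\end{enumerate}

Section \ref{setup} describes the problem, Section \ref{results} states the theorems, and Section \ref{related} compares them with earlier work. Section \ref{rip} establishes a certified form of the Restricted Isometry Property (RIP). Section \ref{sdr} presents the algorithm and proves the guarantees. Section \ref{limits} proves the negative results, and Section \ref{conclusion} concludes.

\subsection*{Notation}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. For $S\subseteq[n]$, we write $\overline S=[n]\setminus S$, and $x_S$ is the vector that agrees with $x$ on $S$ and vanishes elsewhere. An $m$-set is a subset of $[n]$ with $m$ elements. A vector is $t$-sparse if it has at most $t$ non-zero entries. As in \cite{BMV,DH}, the head $x_{h(k)}$ retains $k$ entries of $x$ of largest modulus, with ties broken by a fixed rule, and the tail is $x_{t(k)}=x-x_{h(k)}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

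Throughout, $1\le t\le n$, and $F\in\C^{n\times n}$ is a unitary matrix with columns $f_1,\dots,f_n$ and with $|F_{ia}|^2\le c/n$ for all $i,a$. Necessarily $c\ge1$.

\section{Main Results}
We first recall the recovery problem, then state our results and place them in the literature.

\subsection{Compressive Recovery Defense (CRD)}
\label{setup}
We observe $y=F\hat x+e$, where $\hat x$ is approximately sparse and $e$ is $t$-sparse. The defense of \cite{BMV}, called CRD in \cite{DH}, computes an estimate $x^\#$ of $\hat x$ and passes $Fx^\#$ to the classifier. The estimate used there comes from IHT, which starts at zero and iterates
\begin{equation}\label{iht}
\hat x^{[i+1]}=\big(F^*(y-e^{[i]})\big)_{h(k)},\qquad e^{[i+1]}=\big(y-F\hat x^{[i]}\big)_{h(t)}.
\end{equation}
Put $\kappa=ckt/n$. Theorem 1 of \cite{DH} states that, for large $T$, the error $\|\hat x^{[T]}-\hat x_{h(k)}\|_2$ is at most
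\begin{align}
\frac{\sqrt3\,(1+2\sqrt\kappa)^{1/2}}{1-\sqrt{27\kappa}}\,\|\hat x_{t(k)}\|_2+\epsilon\qquad&\text{if }27\kappa<1,\label{old1}\\
\frac{2}{1-\sqrt{8\kappa}}\,\big(\|\hat x_{t(k)}\|_2+\|e\|_2\big)+\epsilon\qquad&\text{if }8\kappa<1.\label{old2}
\end{align}

We allow $\hat x$ to have $k$ large coefficients in arbitrary positions, as above, together with $m$ further large coefficients on a set $R$ that avoids a small exceptional family. The algorithm is not told $R$. The adversary may know $F$, $R$, $\hat x$ and the algorithm.

\subsection{Results}
\label{results}
Our method, Semidefinite Recovery (SDR), is Algorithm \ref{alg} in Section \ref{sdr}. Define $\delta_0=0$ and, for $m\ge1$,
\[
\delta_m=\frac mn+45\sqrt{\frac{c\,mt\log n}{n^{3/2}}}+142\,c\sqrt{\frac tn}\,\log n .
\]

\begin{theorem}[$\ell_0$-norm SDR]\label{main}
Let $F\in\C^{n\times n}$ be unitary with $|F_{ia}|^2\le c/n$, and let $0\le m\le n$. There is a family $\cR$, depending only on $F$ and $m$ and containing all but at most a fraction $n^{-2}$ of the $m$-sets, with the following property. Suppose that $k\ge0$, $t\ge1$ and $\delta>0$ satisfy
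\[
\frac{2ckt}{n}+\delta_m\le\delta<\frac12 .
\]
Then for every $R\in\cR$, every $\hat x\in\C^n$, every $t$-sparse $e\in\C^n$ and every $\epsilon>0$, the output $(x^\#,e^\#)=\mathrm{SDR}(y,F,t,\delta,\epsilon)$ on $y=F\hat x+e$ satisfies
\begin{equation}\label{mainbound}
\|x^\#-\hat x\|_2=\|e^\#-e\|_2\le\frac{\|(\hat x_{\overline R})_{t(k)}\|_2}{\sqrt{1-2\delta}}+\epsilon .
\end{equation}
The algorithm is deterministic. Its number of arithmetic operations is polynomial in $n$, $\log\frac1{\delta(1-2\delta)}$ and $\log(2+\|y\|_2/\epsilon)$.
\end{theorem}

To see the range, take $k=0$, $0<\gamma<1/2$, $\delta=(1-\gamma)/2$ and $C=374^2$. If
\begin{equation}\label{range}
m\le\Big(\frac12-\gamma\Big)n,\qquad mt\le\frac{\gamma^2n^{3/2}}{Cc\log n},\qquad t\le\frac{\gamma^2n}{Cc^2\log^2n},
\end{equation}
then the error is at most $\gamma^{-1/2}\|\hat x_{\overline R}\|_2+\epsilon$, however large $e$ is. For the Fourier, Cosine and Hadamard transforms, $m$ and $t$ can thus both have order $n^{3/4}/\sqrt{\log n}$, where \eqref{old1} allows order $n^{1/2}$. A signal with $\sqrt n$ large coefficients can withstand order $n/\log^2n$ corruptions, where \eqref{old1} allows order $\sqrt n$.

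When $m=0$ no support is exceptional. This case gives a statement of the same form as \eqref{old1}.

\begin{corollary}[All supports]\label{worst}
Let $k\ge1$ and $\kappa=ckt/n<1/4$. Run SDR with $\delta=2\kappa$ and put $\tilde x=(F^*(y-e^\#_{h(t)}))_{h(k)}$. Then, for every $\hat x$ and every $t$-sparse $e$,
\[
\|\tilde x-\hat x_{h(k)}\|_2\le\Big(\sqrt2+7\sqrt{\frac{\kappa}{1-4\kappa}}\Big)\|\hat x_{t(k)}\|_2+4\epsilon .
\]
The coefficient of $\|\hat x_{t(k)}\|_2$ is smaller than those in \eqref{old1} and \eqref{old2} wherever they apply.
\end{corollary}

When $k=0$ and $\delta=\delta_m=m/n+o(1)$ stays bounded away from $1/2$, the constant in \eqref{mainbound} is $(1+o(1))(1-2m/n)^{-1/2}$. Our next result shows that this cannot be improved for any $F$, whatever the running time.

\begin{theorem}[Optimality]\label{lower}
Let $\cR$ contain all but a fraction $\vartheta<1/2$ of the $m$-sets, and let $0\le C_0<\infty$. Suppose that for every $\epsilon>0$ there is a map $\Psi:\C^n\to\C^n$ with
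\[
\|\Psi(F\hat x+e)-\hat x\|_2\le C_0\|\hat x_{\overline R}\|_2+\epsilon
\]
for all $R\in\cR$, all $\hat x$ and all $1$-sparse $e$. Then $m<n/2$ and $C_0^2\ge(1-2\vartheta)/(1-2m/n)$.
\end{theorem}

Finally, the range \eqref{range} cannot be reached by a better analysis of the two algorithms that \cite{DH} applies to $\ell_0$-norm noise.

\begin{theorem}[$\ell_0$-norm IHT and BP]\label{fail}
Let $F$ be the DFT matrix, let $t$ divide $n$, let $e$ be the Dirac comb with $t$ non-zero entries, and let $R$ be any $m$-set.
\begin{enumerate}
\item If $mt\ge n$ and $\hat x=0$, the iteration \eqref{iht} with $k=m$ has $\hat x^{[T]}=F^*e$ for every odd $T$.
\item If $mt^2>n^2$ and $\hat x$ is the indicator vector of $R$, there is no $\lambda>0$ for which $(\hat x,e)$ minimizes $\|z\|_1+\lambda\|u\|_1$ subject to $Fz+u=y$.
\end{enumerate}
\end{theorem}
In particular, when $m=t$, BP fails on every support as soon as $t>n^{2/3}$.

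\subsection{Comparison to Related Work}
\label{related}
The setting is that of \cite{BMV,DH}. The deterministic theory of sparse corruptions goes back to Donoho and Stark \cite{DS} and includes \cite{KDB,SKPB,SB}. For the matrix $[F\ I]$, all of these results require $kt=O(n)$. The condition $4ckt<n$ in Corollary \ref{worst} is the uniqueness condition of Studer, Kuppinger, Pope and B\"olcskei \cite{SKPB}. We include the corollary to show that Theorem \ref{main} contains the range of \cite{DH}. The main point of this paper is the range \eqref{range}.

Several papers reach nearly linear sparsity by $\ell_1$ minimization \cite{CR,KDB,PBS,NT}. When the supports are unknown, they assume that the noise has a random support or random phases. Theorem \ref{fail} shows that BP needs an assumption of this kind. The recent work \cite{CZJDL} recovers all signals on a random support of linear size, but there the missing entries are random and their positions are known. Guarantees that are uniform in the noise hold for randomized measurement matrices \cite{ZGLS}, whereas in CRD the matrix $F$ is dictated by the data.

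The closest result for our model is due to Chen and De \cite{CD}. One can read $F^*y=F^*e+\hat x$ as a function with $t$ Fourier coefficients, observed with outliers on $R$. Their linear program tolerates randomly located outliers at any rate below $1/2$, using $t^2$ samples up to logarithmic factors. This corresponds to $t\lesssim\sqrt n$, up to such factors. So the endpoint $m\asymp n$, $t\approx\sqrt n$ of \eqref{range}, and the threshold $1/2$, already appear in \cite{CD}, for Fourier characters and with a different error guarantee. Theorem \ref{main} gives the whole curve $mt\approx n^{3/2}$, up to nearly linear $t$, for every bounded unitary matrix. We know of no earlier polynomial-time guarantee in this model for $mt^2\gg n^2$. Random supports do satisfy uncertainty principles in a still larger range \cite{RV}, but that fact supplies no efficient algorithm when $R$ is unknown.

Our proofs draw on several existing ideas. The scale $mt\approx n^{3/2}$ was identified by Mao and Wein \cite{MW} for finding a sparse vector planted in a Gaussian subspace. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} nearly reached it with sum-of-squares certificates for Gaussian and subgaussian matrices. We take from them the plan of certifying a Schatten norm, viewed as a polynomial in the indicator of the unknown support. In our problem the matrix is fixed and only the set of columns is random. The norm estimates use decoupling and an iterated matrix inequality, as in \cite{TW,BLNvH}, and the vertex covers that appear play the role of the separators in \cite{AMP}. Turning an identifiability proof into a semidefinite program is standard in robust statistics \cite{KKM}, including near the breakdown point $1/2$ \cite{CSS}. We obtain the sharp constant by subtracting a variance term from the objective. The proof of Theorem \ref{lower} is an averaged form of the usual null space argument \cite{CDD}.

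\section{Certified Restricted Isometry Property}
\label{rip}
The matrix $[F\ I]$ has RIP constant $\sqrt\delta$ on pairs formed by a vector supported on $S$ and a $2t$-sparse vector exactly when $\|(F^*v)_S\|_2^2\le\delta\|v\|_2^2$ for all $2t$-sparse $v$. We need this inequality to have a sum-of-squares proof of bounded degree. We begin with the definitions.

\begin{defn}
Let
\[
V=\Big\{(w,u)\in\{0,1\}^n\times\C^n:\ \sum_iw_i=t,\ \ u_i=w_iu_i\text{ for all }i\Big\},
\]
and write $w_I=\prod_{i\in I}w_i$. Let $\cP_0$ be the complex space of functions on $V$ spanned by the monomials $w_I$ with $|I|\le3$. Let $\cP$ be spanned by the monomials $w_I$ and $w_Iu_i$ with $|I|\le3$ and $i\in[n]$. For real functions $g,h$ on $V$, we write $g\preceq h$ if $h-g$ is a finite sum of functions $|\varphi|^2$ with $\varphi\in\cP$. We write $g\preceq_0h$ if each $\varphi$ can be taken in $\cP_0$.
\end{defn}

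\begin{defn}
A set $S\subseteq[n]$ is \emph{$\delta$-certified} if, for every fixed $t$-sparse $e\in\C^n$,
\[
\|(F^*(u-e))_S\|_2^2\preceq\delta\|u-e\|_2^2 .
\]
\end{defn}

The empty set is $0$-certified, and a $\delta$-certified set remains certified when $\delta$ is increased. If $S$ is $\delta$-certified and $S'$ is $\delta'$-certified, then $S\cup S'$ is $(\delta+\delta')$-certified.

We use the following conventions in this section. Fix a $t$-sparse $e$ and a $t$-set $E\supseteq\supp(e)$. Let $\sigma_i=1$ for $i\in E$ and $\sigma_i=w_i$ otherwise, and let $|\sigma|=\sum_i\sigma_i$. Put
\[
s=2t,\quad \mu=\frac{cs}n,\quad v=u-e,\quad D=\diag(\sigma),\quad g_a=Df_a,\quad H_{ab}=g_a^*g_b,\quad h_a=H_{aa}.
\]
On $V$ we have $D^2=D$ and $Dv=v$. Hence $g_a^*v=f_a^*v$, the function $H_{ab}=f_a^*Df_b$ is affine in $w$, and $\sum_b|H_{ab}|^2=h_a$. The identities
\begin{equation}\label{affine}
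s-|\sigma|=\sum_{i\in E}w_i^2,\qquad \mu-h_a=\frac cn(s-|\sigma|)+\sum_i\Big(\frac cn-|F_{ia}|^2\Big)\sigma_i^2
\end{equation}
show that $s-|\sigma|$ and $\mu-h_a$ are sums of squares of affine functions of $w$. If $g\preceq_0h$, then $g\|v\|_2^2\preceq h\|v\|_2^2$. We also use Lagrange's identity
\begin{equation}\label{lagrange}
\|z\|_2^2\|z'\|_2^2-|z^*z'|^2=\sum_{i<j}|z_iz'_j-z_jz'_i|^2 .
\end{equation}

\begin{lemma}\label{small}
Every set with at most $k$ elements is $(2ckt/n)$-certified.
\end{lemma}
\begin{proof}
By \eqref{lagrange} and \eqref{affine}, $|f_a^*v|^2=|g_a^*v|^2\preceq h_a\|v\|_2^2\preceq\mu\|v\|_2^2$. Sum over the elements $a$ of the set.
\end{proof}

For larger sets we exploit cancellation. Given an $m$-set $R$, let $p=m/n$, and let $\xi_a=1-p$ for $a\in R$ and $\xi_a=-p$ otherwise. For $r\in\{1,2\}$, let $B_r$ be the $n^r\times n^r$ matrix with entries
\begin{equation}\label{Br}
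\sum_{a_1,\dots,a_{2r}\ \mathrm{distinct}}\ \prod_{j=1}^{2r}\xi_{a_j}F_{i_ja_j}\overline{F_{i_{j+1}a_j}},\qquad i_{2r+1}=i_1 .
\end{equation}
Its rows are indexed by the $i_j$ with $j$ odd and its columns by the $i_j$ with $j$ even.

\begin{theorem}\label{cert}
If $\beta>0$ and $\beta^2\ge s^2\|B_2\|+4\mu s\|B_1\|+8np^2\mu^2$, then $R$ is $(p+\sqrt{\mu+\beta})$-certified.
\end{theorem}
\begin{proof}
Define the Hermitian matrices
\[
X_a=\xi_ag_ag_a^*,\qquad K=\sum_aX_a,\qquad K_a=K-X_a,\qquad Y=\sum_{a\ne b}X_aX_b .
\]
The entries of $X_aX_b=\xi_a\xi_bH_{ab}\,g_ag_b^*$ lie in $\cP_0$, and so do those of $Y$. The first three steps prove that $\|Y\|_F^2\preceq_0\beta^2$.

\emph{Step 1: distinct indices.} Let $Z_r$ be the sum of $\tr(X_{a_1}\cdots X_{a_{2r}})$ over distinct $a_1,\dots,a_{2r}$. Reversing a tuple conjugates its term, so $Z_r$ is real. Expanding the trace gives $Z_r=(\sigma^{\otimes r})^*B_r\sigma^{\otimes r}$. The matrix $\|B_r\|I-(B_r+B_r^*)/2$ is positive semidefinite and $\|\sigma^{\otimes r}\|_2^2=|\sigma|^r$. Therefore
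\begin{equation}\label{Z}
Z_r\preceq_0\|B_r\|\,|\sigma|^r\preceq_0\|B_r\|\,s^r .
\end{equation}
The second relation follows from \eqref{affine} and $s^2-|\sigma|^2=(s-|\sigma|)(s+\sum_i\sigma_i^2)$.

\emph{Step 2: repeated indices.} We have $\|Y\|_F^2=\sum_{a\ne b,\,a'\ne b'}\tr(X_aX_bX_{a'}X_{b'})$. The terms with $b=a'$ sum to $U_1$, as do the terms with $a=b'$. The terms with $a=a'$ sum to $U_2$, as do the terms with $b=b'$. Here
\[
U_1=\sum_a\xi_a^2h_a\|K_ag_a\|_2^2,\qquad U_2=\sum_a\xi_a^2|g_a^*K_ag_a|^2 .
\]
Two of these four equalities hold together only when $(a',b')$ is $(b,a)$ or $(a,b)$, and three never do. By inclusion and exclusion,
\[
\|Y\|_F^2=Z_2+2U_1+2U_2-\sum_{a\ne b}\|X_aX_b\|_F^2-\sum_{a\ne b}\xi_a^2\xi_b^2|H_{ab}|^4\preceq_0Z_2+2U_1+2U_2 .
\]
Write $K_ag_a=Dz_a$, where $z_a=\sum_{b\ne a}\xi_bH_{ba}f_b$ is affine in $w$. The entries of $g_a$ and $K_ag_a$ have degrees at most one and two, so \eqref{lagrange} gives $U_2\preceq_0U_1$. By \eqref{affine} and $\|z_a\|_2^2=\|Dz_a\|_2^2+\|(I-D)z_a\|_2^2$, we have $U_1\preceq_0\mu\sum_a\xi_a^2\|z_a\|_2^2$. Since the $f_b$ are orthonormal, we obtain
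\begin{equation}\label{YU}
\|Y\|_F^2\preceq_0Z_2+4\mu U_3,\qquad U_3=\sum_{a\ne b}\xi_a^2\xi_b^2|H_{ab}|^2 .
\end{equation}

\emph{Step 3: the sum $U_3$.} Let $q=p(1-p)$. Then $\xi_a^2-q=(1-2p)\xi_a$ and $\sum_a\xi_a^2=nq$. The first of these identities yields
\[
\xi_a^2\xi_b^2=(1-2p)^2\xi_a\xi_b+q(\xi_a^2+\xi_b^2)-q^2 .
\]
Now use $Z_1=\sum_{a\ne b}\xi_a\xi_b|H_{ab}|^2$ and $\sum_b|H_{ab}|^2=h_a$, followed by \eqref{Z} and \eqref{affine}:
\[
U_3\preceq_0(1-2p)^2Z_1+2q\sum_a\xi_a^2h_a\preceq_0s\|B_1\|+2np^2\mu .
\]
Together with \eqref{Z} and \eqref{YU}, this proves $\|Y\|_F^2\preceq_0\beta^2$.

\emph{Step 4: the quadratic form.} The entries of $\beta v-Yv$ lie in $\cP$. Expanding its squared norm and applying \eqref{lagrange} to each row of $Y$, we get
\[
2\beta\,v^*Yv\preceq\beta^2\|v\|_2^2+\|Yv\|_2^2\preceq(\beta^2+\|Y\|_F^2)\|v\|_2^2\preceq2\beta^2\|v\|_2^2 .
\]
Put $\rho=\sqrt{\mu+\beta}$. Since $K^2=\sum_aX_a^2+Y$, $\xi_a^2\le1$ and $\sum_a|f_a^*v|^2=\|v\|_2^2$, \eqref{affine} gives
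\[
\|Kv\|_2^2=\sum_a\xi_a^2h_a|f_a^*v|^2+v^*Yv\preceq\rho^2\|v\|_2^2 .
\]
Expanding $\|\rho v-Kv\|_2^2$ now shows that $v^*Kv\preceq\rho\|v\|_2^2$. Finally, $v^*Kv=\|(F^*v)_R\|_2^2-p\|v\|_2^2$.
\end{proof}

It remains to bound $\|B_1\|$ and $\|B_2\|$ for most $R$. We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $W_a$ be independent centered $d_1\times d_2$ random matrices with $\|W_a\|\le b$, and suppose that $\|\sum_a\E W_aW_a^*\|$ and $\|\sum_a\E W_a^*W_a\|$ are at most $\varsigma^2$. Then $\|\sum_aW_a\|\ge x$ has probability at most $(d_1+d_2)\exp(-x^2/(2\varsigma^2+2bx/3))$ for $x>0$. In particular, for $\theta>0$,
\begin{equation}\label{bernstein}
\Pr\Big(\Big\|\sum_aW_a\Big\|>\sqrt{2\varsigma^2\theta}+b\theta\Big)\le(d_1+d_2)\exp(-\theta).
\end{equation}
From now on, let
\[
\theta=20\log n,\qquad\alpha_1=\sqrt{2pc\theta/n},\qquad\alpha_2=c\theta/n,\qquad\omega=\alpha_1n^{1/4}+\alpha_2n^{1/2}.
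\]

\begin{lemma}\label{schur}
Let $X$ be a fixed matrix with at most $n^2$ rows and at most $n^2$ columns. Give each row $x$ a label $i(x)\in[n]$ and each column $x'$ a label $j(x')\in[n]$. Let $N$ be the largest norm of a submatrix consisting of all rows with one label, or of all columns with one label. Let $M=\sum_{a\in I}\xi_af_af_a^*$, where $I\subseteq[n]$ and the $\xi_a$ are independent real centered variables with $|\xi_a|\le1$ and $\E\xi_a^2\le p$. Then, with probability at least $1-2n^{-18}$, the matrix with entries $X_{xx'}M_{i(x)j(x')}$ has norm at most $\alpha_1N+\alpha_2\|X\|$. The same holds with $M^T$ in place of $M$.
\end{lemma}
\begin{proof}
The matrix in question is $\sum_{a\in I}W_a$, where $W_a=\xi_aA_aXC_a^*$, $A_a=\diag(F_{i(x)a})_x$ and $C_a=\diag(F_{j(x')a})_{x'}$. Clearly $\|W_a\|\le(c/n)\|X\|$. In the positive semidefinite order, $\sum_{a\in I}\E W_aW_a^*$ is at most $(pc/n)\sum_{a=1}^nA_aXX^*A_a^*$. The $(x_1,x_2)$ entry of the last sum is
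\[
(XX^*)_{x_1x_2}\sum_{a=1}^nF_{i(x_1)a}\overline{F_{i(x_2)a}} .
\]
As $F$ is unitary, this equals $(XX^*)_{x_1x_2}$ when $i(x_1)=i(x_2)$ and vanishes otherwise. The sum is thus block diagonal, and each block has norm at most $N^2$. The same argument applies to the columns. Hence \eqref{bernstein} holds with $\varsigma^2=pcN^2/n$ and $b=(c/n)\|X\|$. For $M^T$, replace $F$ by its complex conjugate.
\end{proof}

\begin{theorem}\label{random}
Let $1\le m\le n$. All but at most a fraction $n^{-2}$ of the $m$-sets $R$ satisfy
\begin{equation}\label{typical}
\|B_1\|\le8\omega^2\qquad\text{and}\qquad\|B_2\|\le512\,\omega^4 .
\end{equation}
\end{theorem}
\begin{proof}
First let each $a$ belong to $R$ independently with probability $p=m/n$, and define $\xi_a$ and $B_r$ by the same formulas. Fix $r\in\{1,2\}$. For a coloring $\pi:[n]\to[2r]$, put $M^{(j)}=\sum_{\pi(a)=j}\xi_af_af_a^*$. Let $B^\pi$ be the matrix, indexed like $B_r$, with entries $\prod_{j=1}^{2r}M^{(j)}_{i_ji_{j+1}}$. For a uniformly random $\pi$, the event that $\pi(a_j)=j$ for all $j$ has probability $(2r)^{-2r}$ if the $a_j$ are distinct, and is impossible otherwise. Hence
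\begin{equation}\label{decouple}
B_r=(2r)^{2r}\,\E_\pi B^\pi .
\end{equation}

Fix $\pi$, so that $M^{(1)},\dots,M^{(2r)}$ are independent. For $0\le l\le2r$, let $X^{(l)}$ have entries $\prod_{j\le l}M^{(j)}_{i_ji_{j+1}}$. For $J\subseteq[2r]$, let $N_l(J)$ be the largest norm of a submatrix of $X^{(l)}$ obtained by fixing the values of $i_j$ for $j\in J$. All entries of $X^{(0)}$ equal one, so $N_0(J)=n^{r-|J|/2}$.

One of $i_l,i_{l+1}$ is a row index and the other is a column index. We may therefore apply Lemma \ref{schur} to $M^{(l)}$ and to each of these submatrices of $X^{(l-1)}$, conditionally on $M^{(1)},\dots,M^{(l-1)}$. There are at most $4(n+1)^4$ applications in all. Outside an event of probability at most $8(n+1)^4n^{-18}$, we get for all $l\ge1$ and all $J$
\[
N_l(J)\le\alpha_1\max\big\{N_{l-1}(J\cup\{l\}),\,N_{l-1}(J\cup\{l+1\})\big\}+\alpha_2N_{l-1}(J),
\]
where $2r+1$ is read as $1$. Iterating this inequality gives
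\[
\|B^\pi\|=N_{2r}(\emptyset)\le\sum_{T\subseteq[2r]}\alpha_1^{|T|}\alpha_2^{2r-|T|}\max_JN_0(J),
\]
with the maximum taken over the sets $J$ that meet $\{l,l+1\}$ for every $l\in T$. An element of $J$ serves at most two values of $l$, so $|J|\ge|T|/2$. Consequently
\[
\|B^\pi\|\le n^r(\alpha_1n^{-1/4}+\alpha_2)^{2r}=\omega^{2r}.
\]

We always have $\|M^{(j)}\|\le1$, so the entries of $B^\pi$ have modulus at most one and $\|B^\pi\|\le n^2$. It follows that $\E_R\E_\pi\max\{0,\|B^\pi\|-\omega^{2r}\}\le8(n+1)^4n^{-16}$. Also $\omega^{2r}\ge n^{-2}$. By Markov's inequality and \eqref{decouple},
\[
\Pr\big(\|B_r\|>2(2r)^{2r}\omega^{2r}\big)\le8(n+1)^4n^{-14}.
\]
Finally, condition on $|R|=m$, which makes $R$ a uniform $m$-set. This event has probability at least $1/(n+1)$, because $m$ is a mode of the binomial distribution of $|R|$. The fraction of $m$-sets violating \eqref{typical} is therefore at most $16(n+1)^5n^{-14}\le122\,n^{-9}\le n^{-2}$.
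\end{proof}

\section{Semidefinite Recovery}
\label{sdr}
We now describe the algorithm, show that it succeeds on every certified set, and deduce Theorem \ref{main}.

Let $\cW$ be the complex span of the products $\varphi\overline\psi$ with $\varphi,\psi\in\cP$. A linear functional $L$ on $\cW$ is \emph{positive} if $L(|\varphi|^2)\ge0$ for all $\varphi\in\cP$. In that case $L(\varphi\overline\psi)$ is a positive semidefinite Hermitian form, so it obeys the Cauchy--Schwarz inequality. Moreover, $g\preceq h$ implies $L(h-g)\ge0$. We write $L(u)=(L(u_i))_i$ and $\Var L=L(\|u\|_2^2)-\|L(u)\|_2^2$.

The unknowns of our program are linear functionals $L,L_1,\dots,L_n$ on $\cW$. Informally, $L$ averages over candidates $u$ for the noise, and $L_a$ is the part of that average in which coefficient $a$ is declared small. The tuple is \emph{feasible} if the following two conditions hold.
\begin{itemize}
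\item[(C1)] $L(1)=1$, and $L_a$ and $L-L_a$ are positive for every $a$.
\item[(C2)] The quadratic polynomial in $u'\in\C^n$ given by
\[
Q(u')=\sum_aL_a\big(|f_a^*(u-u')|^2\big)-(1-\delta)L\big(\|u-u'\|_2^2\big),
\]
regarded as a function of $(w',u')\in V$, satisfies $0\preceq Q$.
\end{itemize}
The feasible set is convex. With $r_a=f_a^*(y-u)$, we minimize the convex function
\[
\Phi=\sum_aL_a(|r_a|^2)-(1-2\delta)\Var L .
\]

\begin{algorithm}
\caption{Semidefinite Recovery}
\label{alg}
\textbf{Input:} The observation $y\in\C^n$, the matrix $F$, the noise budget $t$, and numbers $0<\delta<1/2$, $\epsilon>0$\\
\textbf{Output:} Estimates $x^\#,e^\#\in\C^n$
\begin{algorithmic}[1]
\Procedure{SDR}{$y,F,t,\delta,\epsilon$}
\State $\zeta\gets\epsilon\sqrt{1-2\delta}/2$
\State find a feasible $(L^\#,L^\#_1,\dots,L^\#_n)$ whose value $\Phi^\#$ is at most $\inf\Phi+\zeta^2$
\State $e^\#\gets L^\#(u)$, \quad $x^\#\gets F^*(y-e^\#)$
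\State \textbf{return} $(x^\#,e^\#)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{nonneg}
Every feasible tuple has $\Phi\ge0$.
\end{lemma}
\begin{proof}
For positive functionals $\Lambda,\Lambda'$, define
\[
\langle\Lambda,\Lambda'\rangle_a=\Lambda(|r_a|^2)\Lambda'(1)+\Lambda(1)\Lambda'(|r_a|^2)-2\operatorname{Re}\big(\Lambda(r_a)\overline{\Lambda'(r_a)}\big).
\]
This expression is symmetric, and additive in each argument. It is the result of applying $\Lambda$ in the variable $u$ and $\Lambda'$ in the variable $u'$ to $|f_a^*(u-u')|^2=|r_a(u)-r_a(u')|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pair}
0\le\langle\Lambda,\Lambda\rangle_a\le2\Lambda(1)\Lambda(|r_a|^2).
\end{equation}
Since $F$ is unitary, $\sum_a\langle L,L\rangle_a=2\Var L$. The functional $L$ is positive, so (C2) gives $L(Q)\ge0$, that is,
\[
\sum_a\langle L_a,L\rangle_a\ge2(1-\delta)\Var L .
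\]
Apply the upper bound in \eqref{pair} to $L_a$, noting that $L_a(1)\le1$, and the lower bound to $L-L_a$. This gives
\[
2L_a(|r_a|^2)\ge\langle L_a,L_a\rangle_a\ge2\langle L_a,L\rangle_a-\langle L,L\rangle_a .
\]
Summing over $a$ yields $2\sum_aL_a(|r_a|^2)\ge2(1-2\delta)\Var L$.
\end{proof}

\begin{theorem}\label{decode}
Let $0<\delta<1/2$, let $S$ be $\delta$-certified, and let $y=F\hat x+e$ with $e$ being $t$-sparse. Then the output of Algorithm \ref{alg} satisfies
\[
\|x^\#-\hat x\|_2=\|e^\#-e\|_2\le\frac{\|\hat x_{\overline S}\|_2}{\sqrt{1-2\delta}}+\epsilon .
\]
\end{theorem}
\begin{proof}
The equality holds because $x^\#-\hat x=F^*(e-e^\#)$. Put $\eta=\|\hat x_{\overline S}\|_2$ and $\Delta=\sqrt{1-2\delta}\,\|e^\#-e\|_2$.

Let $L^\circ$ be evaluation at a point of $V$ with $u=e$. Let $L_a^\circ=L^\circ$ for $a\notin S$ and $L^\circ_a=0$ for $a\in S$. For this tuple,
\[
Q(u')=\delta\|u'-e\|_2^2-\|(F^*(u'-e))_S\|_2^2 .
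\]
The tuple is therefore feasible, because $S$ is $\delta$-certified. Its value is $\eta^2$.

For $0<\lambda<1$, combine the computed tuple and this one with weights $1-\lambda$ and $\lambda$. The result is feasible, and
\[
\Var\big((1-\lambda)L^\#+\lambda L^\circ\big)=(1-\lambda)\Var L^\#+\lambda(1-\lambda)\|e^\#-e\|_2^2 .
\]
Since $\Phi^\#$ is within $\zeta^2$ of the infimum,
\[
\Phi^\#-\zeta^2\le(1-\lambda)\Phi^\#+\lambda\eta^2-\lambda(1-\lambda)\Delta^2 .
\]
By Lemma \ref{nonneg}, $\Phi^\#\ge0$, so $(1-\lambda)\Delta^2\le\eta^2+\zeta^2/\lambda$. If $\Delta>2\zeta$, the choice $\lambda=\zeta/\Delta$ gives $\Delta(\Delta-2\zeta)\le\eta^2$. In every case, then, $\Delta\le\eta+2\zeta$. Divide by $\sqrt{1-2\delta}$.
\end{proof}

\begin{lemma}\label{time}
Line 3 of Algorithm \ref{alg} can be carried out with a number of arithmetic operations polynomial in $n$, $\log(1/\delta)$ and $\log(2+\|y\|_2/\zeta)$.
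\end{lemma}
\begin{proof}
We use the ellipsoid method \cite[Section 5.2]{BN}. Suppose that a closed convex subset of $\mathbb{R}^d$ has a separation oracle, contains a ball of radius $\rho_0$, and lies in a known ball of radius $\rho_1$. Suppose that a convex function with computable values and gradients varies by at most $W$ on this set. Then the method returns a point of the set within $\zeta^2$ of the minimum in $O(d^2\log(2+\rho_1W/(\rho_0\zeta^2)))$ steps. We check that these quantities are under control.

Taking $L$ and all $L_a$ to be evaluation at a point with $u=0$ gives a feasible tuple of value $\|y\|_2^2$. If $y=0$, this is optimal by Lemma \ref{nonneg}. Otherwise, rescale $y$, $u$ and $\zeta$ so that $\|y\|_2=1$. For a feasible tuple let $\varrho=L(\|u\|_2^2)^{1/2}$. The inequality $Q(0)\ge0$ and the Cauchy--Schwarz inequality give $\sum_aL_a(|r_a|^2)\ge(1-\delta)\varrho^2-2\varrho$, so $\Phi\ge\delta\varrho^2-2\varrho$. We may thus add the constraint $L(\|u\|_2^2)\le9/\delta^2$ without changing the infimum.

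Let $\nu$ be the distribution on $V$ in which $w$ is uniform and the entries of $u$ on $\supp(w)$ are independent, circularly symmetric complex Gaussians of variance $1/t$. It has full support, and its moments of bounded degree are explicit rationals with $O(\log n)$ bits. Gaussian elimination on Gram matrices in $L^2(\nu)$ selects monomial bases of $\cP$ and $\cW$, and expresses the remaining monomials with coefficients of $n^{O(1)}$ bits. Let $\mathbf b$ be the column vector listing the basis of $\cP$. The matrix $\E_\nu\mathbf b\mathbf b^*$ is positive definite and rational with $n^{O(1)}$ bits, so its least eigenvalue is at least $2^{-n^{O(1)}}$.

Condition (C2) says that $Q=\mathbf b^*G\mathbf b$ for some positive semidefinite $G$. Take as unknowns $G$ and the values of the functionals on the basis of $\cW$. The constraints are then linear equations and linear matrix inequalities of size $n^{O(1)}$, for which symmetric Gaussian elimination provides a separation oracle. The objective is a convex quadratic.

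Since $1-w_I=(1-w_I)^2$, each monomial $\varphi$ in $\mathbf b$ satisfies $|\varphi|^2\preceq1+\|u\|_2^2$. Hence
\begin{equation}\label{arch}
\|\mathbf b\|_2^2\preceq(\dim\cP)(1+\|u\|_2^2).
\end{equation}
With the added constraint, this bounds $L$ and all $L_a$. The identity $\tr(G\,\E_\nu\mathbf b\mathbf b^*)=\E_\nu Q$ then bounds $G$. So $\rho_1$ and $W$ can be taken at most $2^{n^{O(1)}}\delta^{-2}$.

Lastly, take $L=\E_\nu$ and $L_a=(1-\delta/2)L$. Then $L(\|u\|_2^2)=1$ and $Q(u')=(\delta/2)(1+\|u'\|_2^2)$. By \eqref{arch}, we can choose $G$ with least eigenvalue at least $\delta/(2\dim\cP)$. All inequalities hold at this point with slack at least $\delta2^{-n^{O(1)}}$. Inside the affine space defined by the equations, we may therefore take $\rho_0=\delta2^{-n^{O(1)}}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
For $m=0$ let $\cR=\{\emptyset\}$. For $m\ge1$ let $\cR$ consist of the $m$-sets satisfying \eqref{typical}. This family depends only on $F$ (with its bound $c$) and $m$, and it has the required size by Theorem \ref{random}.

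We claim that each $R\in\cR$ is $\delta_m$-certified. This is clear for $m=0$. For $m\ge1$ put $\chi=s\omega^2$. From $\omega^2\ge c^2\theta^2/n$ and $\omega^2\ge2pc\theta/\sqrt n$ we get $\mu\le\chi/\theta^2$ and $\sqrt n\,p\mu\le\chi/(2\theta)$. Since $\theta>13$,
\[
s^2\|B_2\|+4\mu s\|B_1\|+8np^2\mu^2\le\Big(512+\frac{32}{\theta^2}+\frac2{\theta^2}\Big)\chi^2\le(23\chi)^2 .
\]
Theorem \ref{cert} thus applies with $\beta=23\chi$. The claim follows from
\[
\sqrt{\mu+\beta}\le5\sqrt{2t}\,\omega=5\sqrt{80}\sqrt{\frac{c\,mt\log n}{n^{3/2}}}+100\sqrt2\,c\sqrt{\frac tn}\,\log n\le\delta_m-p .
\]

Now let $S=R\cup\supp((\hat x_{\overline R})_{h(k)})$. By the claim and Lemma \ref{small}, $S$ is $\delta$-certified. Moreover, $\hat x_{\overline S}=(\hat x_{\overline R})_{t(k)}$. Theorem \ref{decode} gives \eqref{mainbound}, and Lemma \ref{time} gives the running time.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{worst}}]
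Let $\eta=\|\hat x_{t(k)}\|_2$ and $z=F^*(y-e^\#_{h(t)})$. Since $e^\#_{h(t)}$ is a best $t$-sparse approximation to $e^\#$, the $2t$-sparse vector $e-e^\#_{h(t)}$ has norm at most $2\|e^\#-e\|_2$. Its image under $F^*$ is $z-\hat x$. By Theorem \ref{main} with $m=0$,
\[
\psi:=\sqrt k\,\|z-\hat x\|_\infty\le2\sqrt{2\kappa}\,\|e^\#-e\|_2\le2\sqrt{2\kappa}\Big(\frac\eta{\sqrt{1-4\kappa}}+\epsilon\Big).
\]
Let $S$ and $S'$ be the $k$-sets selected by the heads of $\hat x$ and $z$. Then
\[
\tilde x-\hat x_{h(k)}=(z-\hat x)_S+z_{S'\setminus S}-z_{S\setminus S'},\qquad\|z_{S\setminus S'}\|_2\le\|z_{S'\setminus S}\|_2\le\eta+\psi .
\]
The last two summands have disjoint supports, so the error is at most $\psi+\sqrt2(\eta+\psi)$. The stated bound follows from $2\sqrt2(1+\sqrt2)<7$ and $7\sqrt\kappa<4$.

If $27\kappa<1$, our coefficient is at most $\sqrt2+8\sqrt\kappa$, while that in \eqref{old1} is at least $\sqrt3+9\sqrt\kappa$. If $8\kappa<1$, ours is at most $\sqrt2+10\sqrt\kappa$, while that in \eqref{old2} is at least $2+4\sqrt{2\kappa}+16\kappa$. The difference of the last two expressions is a quadratic in $\sqrt\kappa$ with negative discriminant, so the second is larger.
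\end{proof}

\section{Limits of Recovery}
\label{limits}
We first treat arbitrary algorithms and then turn to IHT and BP.

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $e$ be the first standard basis vector and let $d=F^*e$, so that $\|d\|_2=1$. For $R,R'\in\cR$, one observation has the two representations
\[
Fd_R+0=F(-d_{\overline R})+e .
\]
Apply the hypothesis to the first with $R$ and to the second with $R'$. The triangle inequality gives $1=\|d\|_2\le C_0\|d_{\overline{R\cup R'}}\|_2+2\epsilon$. As $\epsilon$ is arbitrary, $1\le C_0^2\|d_{\overline{R\cup R'}}\|_2^2$.

Now choose $(R,R')$ uniformly among the pairs of $m$-sets with $|R\cup R'|=\min\{2m,n\}$. Each of the two sets is uniform, so both lie in $\cR$ with probability at least $1-2\vartheta$. Taking expectations,
\[
0<1-2\vartheta\le C_0^2\,\E\|d_{\overline{R\cup R'}}\|_2^2=C_0^2\max\{0,\,1-2m/n\}.
\]
Both conclusions follow.
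\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{fail}}]
Recall that $F^*e$ is $(n/t)$-sparse, $\|e\|_1=t$ and $\|F^*e\|_1=\sqrt n$.

In the first case $y=e$ and $F^*e$ is $m$-sparse. One step of \eqref{iht} sends $(0,0)$ to $(F^*e,e)$, and the next step returns to $(0,0)$.

In the second case the pair $(\hat x,e)$ has cost $m+\lambda t$. The feasible pair $(F^*y,0)$ has cost at most $m+\sqrt n$. The feasible pair $(0,y)$ has cost at most $\lambda(\sqrt{nm}+t)$, because $\|F\hat x\|_1\le\sqrt n\,\|\hat x\|_2$. If $(\hat x,e)$ were a minimizer, we would have $\sqrt{m/n}\le\lambda\le\sqrt n/t$, which forces $mt^2\le n^2$.
\end{proof}

\section{Conclusion}
\label{conclusion}
For every bounded unitary transform and almost every support, one semidefinite program corrects all $t$-sparse noise when the product of the sparsity levels is as large as order $n^{3/2}/\log n$, subject to \eqref{range}. Its error constant is asymptotically optimal, and it also covers the full range of the main theorem of \cite{DH}.

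The result is theoretical, and we report no experiments. The program has matrix variables of order $O(n^4)$ and is far slower than IHT, and the constants in $\delta_m$ are large. The supports of natural images need not belong to $\cR$, although \eqref{typical} can be tested for any given support in polynomial time. We have not proved that the exponent $3/2$ is optimal for efficient algorithms. The low-degree lower bound of \cite{MW} occurs at the same scale, but it concerns a different problem.

\end{document}
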